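# HOW ACCURATE CAN AN ELBO MAXIMIZER BE? A CUBE-ROOT BARRIER FOR DIAGONAL GAUSSIAN ENCODERS UNDER SUFFICIENTLY OBLIQUE MIXING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Identifiability theorems for the iVAE compare models that reproduce the observed law exactly, but the model is trained by maximizing an ELBO with a diagonal Gaussian encoder. We prove lower bounds on the error of this procedure that hold with infinite data, global optimization and arbitrary measurable decoders. The setting is the normalized iVAE with $m$ latent coordinates, bounded monotone scalar statistics, a prior that is standard normal in one environment, smooth bi-Lipschitz mixing, and known Gaussian noise of level $\sigma\to0$. The best attainable mean squared error has order $\sigma^2$. ELBO maximizers attain this order if and only if the Jacobian of the mixing has orthogonal columns everywhere. If the columns are sufficiently oblique at one point, by a threshold depending only on $m$, the error is $\sigma^{2/3+o(1)}$, the cube root of what the data allow. For $m=2$ any departure from orthogonality suffices. For $m\ge3$ and obliquity below the threshold, we place the exponent between $2/3$ and $4/3$. The proof derives a conservation law from a small ELBO gap and uses an obstacle problem to exclude concentration in thin layers.

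## 1 INTRODUCTION

The identifiable VAE recovers its latent statistics up to a small group of symmetries (Khemakhem et al., 2020). Anonymous (2027) makes this exact: in a normalized class with bounded scalar statistics, the observed law determines precisely the functions invariant under range-preserving signed permutations. The experiments in that paper point to a second problem. The aligned error of fitted models stayed far above the exact-posterior floor, it did not fall with the sample size, and the ELBO did not select the accurate restarts. Small networks or poor optimization could be responsible. We remove both and ask: *how much of the identified content does a global maximizer of the ELBO recover?*

**A two-coordinate example.** Let $X=(Z_1+Z_2,Z_2)+\sigma N$. The posterior is correlated, so the true decoder with the best diagonal encoder loses $\frac12\log2$ nats as $\sigma\to0$. The staircase decoder $w\mapsto(w_1+h\lfloor w_2/h\rfloor,w_2)$ has orthogonal columns between its steps. It pays about $\sigma/h$ for the steps and $h^2$ for misplacing the latents, and these costs balance at $h=\sigma^{1/3}$.

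The hard question is whether some other decoder does better. One that bent smoothly at scale $h$ might pay only $(\sigma/h)^2$. Another might hide its steps in thin layers with extreme encoder variances. We prove that no decoder improves the exponent. Table 1 gives the general picture.

Table 1: Mean squared error of ELBO maximizers. The obliquity $\chi^*\ge1$ is defined in Section 2, and $\kappa_m$ depends only on $m$.

| True mixing | Error |
|---|---|
| orthogonal columns, $\chi^*=1$ | order $\sigma^2$, the best possible |
| $m=2$ and $\chi^*>1$ | $\sigma^{2/3+o(1)}$ |
| any $m$ and $\chi^*>\kappa_m$ | $\sigma^{2/3+o(1)}$ |
| $m\ge3$ and $1<\chi^*\le\kappa_m$ | between $\sigma^{4/3+o(1)}$ and $\sigma^{2/3+o(1)}$ |

**Contributions.**

1. *The price of accuracy* (Section 3). Our main theorem shows that under sufficiently oblique mixing, a fit with root mean squared error $h$ loses at least $c\sigma/(h\log^2(1/\sigma))-h^2$ in ELBO. No regularity is required of the fitted decoder, the encoder mean or the encoder variances.
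2. *The exact exponent* (Section 4). Two auxiliary upper bounds show that this price is sharp up to logarithms, which gives Table 1.
3. *Selection and a remedy* (Sections 4 and 5). Under any non-orthogonal mixing, the ELBO prefers a fit with non-vanishing error to every fit with error $O(\sigma^2)$. A full-covariance encoder that reads only $X$ restores the optimal order.

**Scope.** The results concern the population objective at small noise. The fit uses the correct latent dimension and noise level.

## 2 FITS, GAP AND ERROR

**The true instance.** Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

(A1) The mixing $f:\mathbb R^m\to\mathbb R^d$, $d\ge m\ge2$, is bi-Lipschitz and $C^2$ with bounded second derivatives. We observe $S$ and $X=f(Z)+\sigma N$, where $N$ is standard normal and independent of $(Z,S)$.

(A2) The environment $S$ takes finitely many values $0,1,\dots$, each with positive probability, and
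$$p(z\mid s)\propto\prod_i\varphi(z_i)e^{\lambda_i(s)T_i(z_i)},\qquad\lambda(0)=0.$$
Each $T_i$ is bounded, Lipschitz and $C^1$, with $T_i'>0$. It has marginal mean $0$ and variance $1$.

(A3) The vectors $\lambda(s)$ span $\mathbb R^m$.

The condition $\lambda(0)=0$ fixes the latent parameterization. Fix also a constant $M$ that bounds all $|T_i|$ and $|\lambda_i|$.

**Definition 1 (Fit, gap, error).** *A fit consists of:*

- *a prior $\hat p(w\mid s)$ of the form displayed in (A2), with $\hat\lambda(0)=0$, monotone statistics $\hat T_i$ normalized under that prior, and $|\hat T_i|,|\hat\lambda_i|\le M$;*
- *a decoder $\mathcal N(F(w),\sigma^2I)$;*
- *an encoder $q(\cdot\mid x,s)=\mathcal N(\mu(x,s),\operatorname{diag}\tau(x,s)^2)$.*

*The functions $F$, $\mu$ and $\tau>0$ are arbitrary measurable functions. Let $Q$ be the law of $(S,X,W)$ given by the data and the encoder. Let $\hat P$ be the law given by the true marginal of $S$, the fitted prior and the decoder. With $B_m$ the group of signed permutations, set*
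$$\mathrm{Gap}=\mathbb E\log p(X\mid S)-\mathrm{ELBO}=\mathrm{KL}(Q\|\hat P),\qquad \mathrm{Err}=\min_{g\in B_m}\mathbb E\,\big|g\hat T(\mu(X,S))-T(Z)\big|^2 .$$
*Let $\mathrm{Gap}^*$ be the infimum of the gap. Since it need not be attained, we call a fit a* maximizer *if $\mathrm{Gap}\le\mathrm{Gap}^*+\sigma^2$.*

Constants $c,C$ and those in $O(\cdot)$ depend on the true instance and on $M$, never on $\sigma$ or the fit. Constants $c_m,C_m$ depend only on $m$. Throughout, $\sigma$ is sufficiently small and $L=\log(1/\sigma)$.

**The floor.** Let $\hat z(x)$ be a measurable minimizer of $|x-f(z)|$. Then $|\hat z(X)-Z|\le C\sigma|N|$, so error $O(\sigma^2)$ is attainable. Conversely, moving $z$ by $\sigma$ along an axis changes $T(z)$ by at least $c\sigma$ on the unit cube, while the two Gaussian laws of $X$ retain a constant overlap. Hence every fit satisfies
$$\mathrm{Err}\ge c\sigma^2.\tag{1}$$

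**Obliquity.** With $J=Df$ and $G=J^\top J$, define
$$\chi(z)=\Big(\det G(z)\prod_i(G(z)^{-1})_{ii}\Big)^{1/2},\qquad\chi^*=\sup_z\chi(z).$$
By Hadamard's inequality $\chi\ge1$, with equality exactly when the columns of $J$ are orthogonal. If one column makes an angle $\vartheta$ with the span of the others, then $\chi\ge1/\sin\vartheta$. Thus two nearly parallel columns at one point make $\chi^*$ large.

## 3 WHY ACCURACY COSTS ELBO

**Theorem 2 (The price of accuracy).** *There are finite constants $\kappa_m\ge1$, depending only on $m$ and with $\kappa_2=1$, such that under (A1) and (A2) every fit satisfies the following.*

*(a) If $\chi^*>1$, then $(\mathrm{Gap}+\mathrm{Err})\,\mathrm{Err}\ge c\sigma^2$.*

*(b) If $\chi^*>\kappa_m$, then $(\mathrm{Gap}+\mathrm{Err})\sqrt{\mathrm{Err}}\ge c\sigma/L^2$.*

The proof (Appendix C) uses only environment $0$ and the monotonicity of the $\hat T_i$. It therefore also applies to an ordinary VAE with a standard normal prior and monotone readouts of its coordinates.

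### 3.1 Where the conservation law comes from

Let $a_i=\Phi(\mu_i)$, and regard it as a function on a small piece of the data manifold. Where the gap is locally small, we show that after rescaling and up to small errors,
$$\nabla a_i=e^{\psi_i}e_i,\qquad e_1,\dots,e_m\text{ orthonormal},\qquad\sum_i\psi_i=0.\tag{2}$$
Orthogonality comes from the diagonal encoder. The last equation expresses that the codes must follow the prior. Smooth solutions of (2) satisfy a further identity,
$$\nabla\psi_i=\operatorname{div}(e_ie_i^\top).\tag{3}$$
On a window of size $\ell$, the failure of (3) is controlled by $(\mathrm{Gap}+\ell^2)\,\ell/\sigma$, up to logarithms. A fit that violated Theorem 2(b) would therefore obey (3) in the limit.

### 3.2 Why thin layers do not help

Equation (3) expresses $\psi_i$ as a singular integral of a bounded field. The John–Nirenberg inequality then bounds $\int e^{b\psi_i}$ for some small $b$. To control $\nabla a_i$ we need $b\ge1$, so the constant matters. For a matrix field $P$, write $\mathcal RP=\Delta^{-1}\operatorname{div}\operatorname{div}P$.

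**Lemma 3 (Exponential integrability).** *Let $B\subset\mathbb R^m$ be a ball and $P$ a measurable field of rank-one orthogonal projections on $B$. For every $0<b<m/(m-1)$,*
$$\int_Be^{b|\mathcal R(P\mathbf 1_B)|}\le C_{m,b}|B|.$$

The proof is in Appendix B.

The lemma bounds the change of $a_i$ across a slab of unit thickness by $C_me^{c_i}$, where $c_i$ is a typical value of $\psi_i$. By (2), the product of these bounds is at most $C_m$. For an accurate fit, $a_i$ essentially depends on $z_i$ alone. The intersection of the $m$ slabs is therefore encoded into a box of volume at most $C_m$. That intersection has volume proportional to $\chi$, so the box is too small when $\chi$ is large. In the plane there are infinitely many conservation laws, and they lower the threshold to $1$.

## 4 THE NORMALIZED iVAE: THE EXACT EXPONENT

To apply Theorem 2 to maximizers we need two upper bounds, proved in Appendix D.

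**Proposition 4 (Comparison fits).** *Assume (A1) and (A2).*

*(a) For $C\sigma\le h\le1$ there is a fit with $\mathrm{Err}\le Ch^2$ and $\mathrm{Gap}\le C(h^2+\sigma L/h)$.*

*(b) The true prior and decoder, with the encoder $\mathcal N(\hat z,\sigma^2G(\hat z)^{-1})$, have gap $O(\sigma^2)$. This encoder is diagonal when $\chi^*=1$.*

**Proposition 5 (Stability).** *Under (A1) to (A3), every fit satisfies $\mathrm{Err}\le C(\mathrm{Gap}+\sigma^2)$.*

**Theorem 6 (Accuracy of ELBO maximizers).** *Under (A1) to (A3), every maximizer satisfies the following.*

*(a) If $\chi^*=1$, then $c\sigma^2\le\mathrm{Err}\le C\sigma^2$.*

*(b) If $\chi^*>1$, then $c\sigma^{4/3}L^{-2/3}\le\mathrm{Err}\le C(\sigma L)^{2/3}$.*

*(c) If $\chi^*>\kappa_m$, then*
$$c\sigma^{2/3}L^{-16/3}\le\mathrm{Err}\le C(\sigma L)^{2/3},\qquad c\sigma^{2/3}L^{-4/3}\le\mathrm{Gap}^*\le C(\sigma L)^{2/3}.$$

*Proof.* Part (a) follows from (1) and Propositions 4(b) and 5. In general, Proposition 4(a) with $h=(\sigma L)^{1/3}$ and Proposition 5 give $\mathrm{Gap}+\mathrm{Err}\le C(\sigma L)^{2/3}$ for maximizers. Substituting this into Theorem 2 gives both lower bounds on the error. Theorem 2(b) and Proposition 5 give $(\mathrm{Gap}+\sigma^2)^{3/2}\ge c\sigma/L^2$ for every fit, which bounds $\mathrm{Gap}^*$ below. ∎

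The misranking is more severe among fits that are not maximizers.

**Corollary 7 (The ELBO rejects the most accurate fits).** *Assume (A1), (A2) and $\chi^*>1$. For every $K$ there is $c_K>0$ such that, for all small $\sigma$, some fit with $\mathrm{Err}\ge c_K$ has a higher ELBO than every fit with $\mathrm{Err}\le K\sigma^2$.*

## 5 GETTING THE FLOOR BACK

**Proposition 8 (Full covariance suffices).** *Assume (A1) to (A3), and replace the encoders of Definition 1 by $\mathcal N(\mu(x),\Sigma(x))$ with arbitrary positive definite $\Sigma(x)$. Then maximizers have error of order $\sigma^2$, whatever the obliquity.*

These encoders are still Gaussian and amortized, and they do not read the environment. The loss in Theorem 6 is due to the diagonal covariance.

## 6 RELATED WORK, LIMITATIONS, AND CONCLUSION

The consistency theorem of Khemakhem et al. (2020) assumes that the variational family contains the posterior. Rolínek et al. (2019) observed that diagonal encoders favor orthogonal Jacobians. The closest earlier result is that of Reizinger et al. (2022): for a fixed regular decoder, the small-noise gap is the orthogonality contrast of Gresele et al. (2021). Allen (2024) and Simon et al. (2026) study the identifiability that orthogonality provides. Dai & Wipf (2019) and Shekhovtsov et al. (2022) study when the gap can vanish, and Nelson et al. (2026) prove near-identifiability bounds for learned representations. Theorem 2 differs in being a lower bound uniform over decoders. This is necessary for a statement about maximizers, because the best decoder changes with $\sigma$.

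Several tools are borrowed.

- The competition between interfaces and displacement follows the theory of microstructure (Kohn & Müller, 1994).
- In the plane, (2) leads to the slip-line equations of plasticity (Hill, 1950). Our use of their entropies follows Tartar (1979), DiPerna (1983) and DeSimone et al. (2001).
- The planar case of Lemma 3 follows from Astala (1994). Our proof uses partial balayage (Gustafsson & Sakai, 1994). We know the idea of replacing a Calderón–Zygmund decomposition by an obstacle problem from work on weak-type bounds for Riesz transforms, and we claim no priority for the lemma itself.
- The cumulant step in Proposition 5 is standard in linear ICA (Comon, 1994).

**Limitations.** For $m\ge3$ we have not computed $\kappa_m$, and we do not know whether it can be taken to be $1$. The logarithmic factors do not match. Learned noise variances, extra latent coordinates and non-Gaussian encoders are not covered. The results are asymptotic and assume smooth true mixing, so they suggest an explanation of the experiments of Anonymous (2027) without applying to them literally.

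**Conclusion.** Identifiability does not ensure that the training objective extracts what the data determine. Under sufficiently oblique mixing, the error of the diagonal Gaussian ELBO is the cube root of the attainable error, up to logarithms, however much data and capacity are available.

## REFERENCES

C. Allen. Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559, 2024.

Anonymous. What is identified in causal representation learning? Exact answers for the normalized iVAE from realized symmetries. Under review, ICLR, 2027.

K. Astala. Area distortion of quasiconformal mappings. *Acta Mathematica*, 173, 1994.

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

B. Dai and D. Wipf. Diagnosing and enhancing VAE models. *ICLR*, 2019.

A. DeSimone, R. V. Kohn, S. Müller, and F. Otto. A compactness result in the gradient theory of phase transitions. *Proc. Roy. Soc. Edinburgh A*, 131, 2001.

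R. J. DiPerna. Convergence of approximate solutions to conservation laws. *Arch. Rational Mech. Anal.*, 82, 1983.

L. C. Evans. *Weak Convergence Methods for Nonlinear Partial Differential Equations*. AMS, 1990.

L. Gresele, J. von Kügelgen, V. Stimper, B. Schölkopf, and M. Besserve. Independent mechanism analysis, a new concept? *NeurIPS*, 2021.

B. Gustafsson and M. Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. *Nonlinear Analysis*, 22, 1994.

R. Hill. *The Mathematical Theory of Plasticity*. Oxford, 1950.

I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

R. V. Kohn and S. Müller. Surface energy and microstructure in coherent phase transitions. *Comm. Pure Appl. Math.*, 47, 1994.

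W. Nelson, M. Fumero, T. Karaletsos, and F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.

P. Reizinger, L. Gresele, J. Brady, J. von Kügelgen, D. Zietlow, B. Schölkopf, G. Martius, W. Brendel, and M. Besserve. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.

M. Rolínek, D. Zietlow, and G. Martius. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.

A. Shekhovtsov, D. Schlesinger, and B. Flach. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.

M. C. Simon, P. Frossard, and C. De Vleeschouwer. Unsupervised disentanglement without compromises: How functional orthogonality enforces identifiability. arXiv:2606.21385, 2026.

L. Tartar. Compensated compactness and applications to partial differential equations. *Heriot-Watt Symposium IV*, 1979.

## A THE LOCAL FORM OF A FIT

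Let $\Pi$ be the orthogonal projection onto the range of $J(z)$, and let $\Pi^\perp=I-\Pi$.

**Lemma 9 (Laplace approximation).** *If $R=1+|z|+|y|$ satisfies $\sigma R^3\le1$, then*
$$\log p(f(z)+\sigma y\mid s)=\log\frac{p(z\mid s)}{(2\pi\sigma^2)^{(d-m)/2}\sqrt{\det G(z)}}-\tfrac12|\Pi^\perp y|^2+O(\sigma R^3).$$

*Proof.* Write the latent variable of integration as $z+\sigma t$. For $|t|\le C_1\sigma^{-1/3}$, the logarithm of the integrand differs from that of $p(z\mid s)e^{-|y-Jt|^2/2}$ by $O(\sigma(R+|t|)^3)$. This error is bounded, and its mean under the corresponding Gaussian law of $t$ is $O(\sigma R^3)$.

Because $f$ is bi-Lipschitz, the remaining $t$ contribute at most $C\exp(-cC_1^2\sigma^{-2/3})$ to either integral. For large $C_1$ this is negligible beside the Gaussian integral, which is at least $ce^{-R^2/2}$. Evaluating that integral gives the formula. ∎

For a fixed environment $s$, put
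$$q_x=q(\cdot\mid x,s),\qquad\hat q_x(w)=\frac{\hat p(w\mid s)\,\mathcal N(x;F(w),\sigma^2I)}{p(x\mid s)},\qquad\delta_s(x)=\big\|\sqrt{q_x}-\sqrt{\hat q_x}\big\|_2.$$
Squared Hellinger distance is at most relative entropy, so
$$\int\delta_s(x)^2p(x\mid s)\,dx\le C\,\mathrm{Gap}.\tag{4}$$

**Lemma 10 (Local form).** *Let $x=f(z)+\sigma y$, and let $\Theta\supseteq\{-2,\dots,2\}^d$ have cardinality and diameter bounded by a fixed constant. There is $\varepsilon_0>0$ such that the following holds whenever*
$$\sigma R^3\le\varepsilon\le\varepsilon_0,\qquad\delta_s(x+\sigma\xi)\le\varepsilon\quad\text{for all }\xi\in\Theta.$$
*Write $\mu,\tau$ for the encoder parameters at $(x,s)$.*

*(i) The range of $J(z)$ has an orthonormal basis $e_1,\dots,e_m$ such that, for $\xi\in\Theta$,*
$$\mu_i(x+\sigma\xi,s)=\mu_i+\tau_i(e_i\cdot\xi+O(\varepsilon)),\qquad\tau_i(x+\sigma\xi,s)=\tau_i(1+O(\varepsilon)).$$

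*(ii) Suppose $s=0$ and $|y|\le1$, and put $\rho(z)=p(z\mid0)/\sqrt{\det G(z)}$. Then*
$$\tau_i^2+\tau_i|\mu_i|=O(\varepsilon),\qquad\prod_i\varphi(\mu_i)\tau_i=\sigma^m\rho(z)(1+O(\varepsilon)).$$
*Moreover, the set of $v\in[-1,1]^m$ with $|F(\mu+\tau v)-f(z)|\le(\sqrt m+2)\sigma$ has volume at least $1$.*

*(iii) If the hypotheses hold for both $s$ and $0$, then $q(\cdot\mid x+\sigma\xi,s)$ and $q(\cdot\mid x+\sigma\xi,0)$ are at Hellinger distance $O(\varepsilon)$ for $\xi\in\Theta$.*

*Proof.* Write $w=\mu+\tau v$ coordinatewise, so that $v$ is standard normal under $q_x$. We repeatedly use one consequence of compactness: the coefficients of a quadratic polynomial are bounded by $C_m$ times its supremum on any set of Gaussian measure at least $1/2$.

*Step 1 (likelihood ratios).* Put $Y(w)=(F(w)-x)/\sigma+\Pi^\perp y$. Lemma 9 gives, uniformly in $w$,
$$\log(\hat q_{x+\sigma\xi}/\hat q_x)=\xi\cdot Y-\tfrac12|\Pi\xi|^2+O(\varepsilon).$$
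Each $\hat q_{x+\sigma\xi}$ has mass at most $4$, so $\int e^{\pm Y_j}\hat q_x\le C$.

Fix a small constant $\alpha>0$. By Markov's inequality, outside a set of $q_x$-probability $\alpha/2$ we have $\hat q_x=q_x(1+O(\varepsilon))$ and $|v|+|Y|\le C$. There every $\hat q_{x+\sigma\xi}$ is comparable to $q_x$. A second application of Markov's inequality gives a subset $A_s$ of probability at least $1-\alpha$ on which
$$\log(q_{x+\sigma\xi}/q_x)=\xi\cdot Y-\tfrac12|\Pi\xi|^2+O(\varepsilon)\qquad(\xi\in\Theta).\tag{5}$$
The left side is a sum of quadratics in the separate variables $v_i$. Taking $\xi$ to be the coordinate vectors shows that $Y=\tilde Y+O(\varepsilon)$ on $A_s$, where
$$\tilde Y=b+\sum_i\big(\beta_iv_i+\gamma_i(v_i^2-1)\big),\qquad b,\beta_i,\gamma_i\in\mathbb R^d.$$
These coefficients are bounded, and (5) holds coefficientwise with $\tilde Y$ in place of $Y$.

*Step 2 (normalization).* Normalized Gaussians whose log-densities have bounded coefficients form a compact family. Hence $1-2\xi\cdot\gamma_i\ge c$ on $\Theta$, and exponentiating and integrating (5) gives
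$$\xi\cdot b+\sum_i\left[\frac{(\xi\cdot\beta_i)^2}{2(1-2\xi\cdot\gamma_i)}-\tfrac12\log(1-2\xi\cdot\gamma_i)-\xi\cdot\gamma_i\right]=\tfrac12|\Pi\xi|^2+O(\varepsilon).\tag{6}$$
Suppose first that the error is zero. Along the $j$th axis, the left side has a strictly positive fourth derivative unless all $\gamma_{ij}$ vanish. The right side has zero fourth difference, so $\gamma=0$. Then $b=0$ and $\sum_i\beta_i\beta_i^\top=\Pi$. Thus the $\beta_i$ form an orthonormal basis of the range of $J$.

By compactness, for small $\varepsilon$ the triple $(b,\beta,\gamma)$ is close to this solution set. Let $(0,e,0)$ be a nearest solution, at distance $t$. Expanding (6) gives
$$\xi\cdot b+\sum_i(\xi\cdot e_i)\,\xi\cdot(\beta_i-e_i)+\sum_i(\xi\cdot e_i)^2\,\xi\cdot\gamma_i=O(\varepsilon+t^2).$$
A cubic is determined by its values on $\{-2,\dots,2\}^d$, so each homogeneous part is $O(\varepsilon+t^2)$.

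- The linear part controls $b$.
- The cubic part controls $\gamma$, since its monomials are distinct in an orthonormal basis extending $e$.
- The quadratic part vanishes only on infinitesimal rotations of $e$ within its span. The nearest-point property makes $\beta-e$ orthogonal to these, so this part controls $\beta-e$.

Hence $t=O(\varepsilon)$. Now (5) gives (i), and
$$Y=\sum_iv_ie_i+O(\varepsilon)\quad\text{on }A_s.\tag{7}$$

*Step 3 (volume).* Under the hypotheses of (ii), insert (7) and Lemma 9 into $\hat q_x=q_x(1+O(\varepsilon))$. This gives, on $A_0$,
$$\prod_i\varphi(\mu_i+\tau_iv_i)\tau_i=\sigma^m\rho(z)(1+O(\varepsilon)).$$
Take logarithms and compare coefficients to obtain the two formulas in (ii). The last assertion follows from (7) and $F(w)-f(z)=\sigma(Y+\Pi y)$, provided $\alpha$ is small.

*Step 4 (two environments).* Since the statistics and natural parameters are bounded, the functions $\hat q_x$ for $s$ and for $0$ are pointwise comparable. For small $\alpha$, the set $A_s\cap A_0$ therefore has probability at least $1/2$ under $q(\cdot\mid x,0)$.

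The function $Y$ does not depend on $s$, so the two affine expressions in (7) agree coefficientwise up to $O(\varepsilon)$. It follows that the frames agree up to $O(\varepsilon)$, and that the means and standard deviations agree up to $O(\varepsilon\tau_i)$. Together with (i), this proves (iii). ∎

## B PROOF OF LEMMA 3

We use the classical solution of the obstacle problem (Kinderlehrer & Stampacchia, 1980; Gustafsson & Sakai, 1994). For a bounded measurable set $A$ and $0<t<1$, there is a compactly supported $\omega_t\ge0$, belonging to every $W^{2,p}(\mathbb R^m)$ with $p<\infty$, such that
$$\Delta\omega_t\le t-\mathbf 1_A,\qquad\text{with equality a.e. on }\Omega_t=\{\omega_t>0\}.$$
The sets $\Omega_t$ grow as $t$ decreases. Since $\nabla^2\omega_t=0$ a.e. outside $\Omega_t$, we have $A\subseteq\Omega_t$ up to a null set, and
$$\mathbf 1_A+\Delta\omega_t=t\mathbf 1_{\Omega_t},\qquad|\Omega_t|=|A|/t.$$

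Let $A\subseteq B$ have positive measure. Put $Y=\nabla^2\Delta^{-1}\mathbf 1_A$ and $\gamma=(m-1)/m$. By Plancherel's theorem, $\nabla^2\Delta^{-1}$ is an $L^2$ isometry for the Frobenius norm, and its trace-free part multiplies squared norms by $\gamma$. Outside $\Omega_t$, the field $Y$ is trace-free and equals $\nabla^2\Delta^{-1}(t\mathbf 1_{\Omega_t})$. Therefore
$$\int_{\Omega_t^c}|Y|^2\le\frac{\gamma|A|^2}{|\Omega_t|},\qquad\text{and also}\qquad\int_{A^c}|Y|^2\le\gamma|A|.$$

Define $\varsigma(u)=\min\big(|B|,\inf\{|\Omega_t|:u\in\Omega_t\}\big)$, which lies in $[|A|,|B|]$. For $|A|<r<|B|$,
$$|\{\varsigma<r\}|\le r,\qquad\int_{\{\varsigma>r\}}|Y|^2\le\gamma|A|^2/r.$$
Put $\Lambda=\log(|B|/|A|)$. Integration in $r$ gives
$$\int_B\varsigma^{-1}\le1+\Lambda,\qquad\int_{B\setminus A}\varsigma|Y|^2\le\gamma|A|^2(1+\Lambda).$$
By Cauchy–Schwarz, $\int_{B\setminus A}|Y|\le\sqrt\gamma\,|A|(1+\Lambda)$.

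Outside $A$ we have $|P:Y|\le|P-I/m|\,|Y|=\sqrt\gamma\,|Y|$. On $A$ we use $\int_A|Y|\le|A|$. By duality,
$$\Big|\int_A\mathcal R(P\mathbf 1_B)\Big|=\Big|\int_BP:Y\Big|\le|A|(2+\gamma\Lambda).$$
Taking $A=B\cap\{\pm\mathcal R(P\mathbf 1_B)>r\}$ gives $|A|\le|B|e^{-(r-2)/\gamma}$, which proves the lemma. ∎

## C PROOF OF THEOREM 2

### C.1 Choosing a window

Suppose that the inequality in (a) or (b) fails. Then there are fits with $\sigma\to0$ for which the ratio of its left side to $\sigma^2$, respectively $\sigma/L^2$, tends to zero. We pass to subsequences freely.

Choose $\ell$ so that $\ell/\sqrt{\mathrm{Err}}\to\infty$ sufficiently slowly, and put $\eta=\sigma/\ell$ and $\mathcal E=\mathrm{Gap}+\ell^2$. Then $\ell\to0$, and $\eta\to0$ by (1). Moreover,
$$\mathcal E=o(\eta^2)\ \text{ in case (a)},\qquad\mathcal EL^2=o(\eta)\ \text{ in case (b)}.\tag{8}$$
We work in environment $0$. After relabeling and reflecting the fitted coordinates and absorbing signs into $\hat T$, we may assume that the best $g$ is the identity and each $\hat T_i$ is nondecreasing.

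Let $\mathcal U$ be a closed ball on which $\chi$ exceeds the relevant threshold. For $z_0\in\mathcal U$ and $|y|\le1$, set
$$z(u)=z_0+\ell G(z_0)^{-1/2}u,\qquad x(u)=f(z(u))+\sigma y.$$
The *sites* are the points $u\in\eta\mathbb Z^m$ in a fixed large ball. Functions of sites are extended to be constant on lattice cells. Let $\nu_i$ be the normalized $i$th row of $G(z_0)^{-1/2}$, so that
$$|\det(\nu_1,\dots,\nu_m)|=1/\chi(z_0).\tag{9}$$

Let $\Theta(u)$ consist of $\{-2,\dots,2\}^d$ and the vectors
$$\frac{x(u+\eta k)-x(u)}{\sigma}=J(z_0)G(z_0)^{-1/2}k+O(\ell),\qquad k\in\{-2,\dots,2\}^m.$$
Define $\varepsilon(u)=\min\big(1,\ \ell+\max_{\xi\in\Theta(u)}\delta_0(x(u)+\sigma\xi)\big)$.

If $(z_0,y)$ is chosen uniformly, each point $x(u)+\sigma\xi$ has the form $f(z')+\sigma y'$, where $(z',y')$ has bounded density on a bounded set. Its law is thus at most $C$ times the law of $X$ given $S=0$. By (4) and Markov's inequality, we can fix $(z_0,y)$ so that the averages over sites satisfy
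$$\operatorname{avg}\varepsilon^2\le C\mathcal E,\qquad\operatorname{avg}|\hat T(\mu(u))-T(z(u))|^2\le C\,\mathrm{Err}=o(\ell^2).\tag{10}$$
Here $\mu(u)=\mu(x(u),0)$, and similarly for $\tau$. We may assume that $z_0$ and the $\nu_i$ converge, and we use the same letters for their limits. By (10), suitable increasing affine functions $b_i(u)$ of $\hat T_i(\mu_i(u))$ satisfy
$$b_i(u)\to\nu_i\cdot u\ \text{ in measure},\qquad b_i(u')>b_i(u)\ \Rightarrow\ \mu_i(u')>\mu_i(u).\tag{11}$$

Call a site *good* if $\varepsilon(u)\le\varepsilon_0$, and *regular* if all sites within two steps in the maximum norm are good. From now on, $O(\varepsilon)$ refers to the maximum of $\varepsilon$ over this neighborhood. That maximum also satisfies the first bound in (10). With $\rho_0=\rho(z_0)$, define
$$a_i=\frac{\Phi(\mu_i)}{\ell\rho_0^{1/m}},\qquad e^{\psi_i}=\frac{\varphi(\mu_i)\tau_i}{\sigma\rho_0^{1/m}}.$$

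Apply Lemma 10 at each good site. Transfer its frame to $\mathbb R^m$ by the transpose of the isometry $J(z_0)G(z_0)^{-1/2}$, and orthonormalize at a cost of $O(\ell)$. We obtain orthonormal frames $e_i(u)$ with
$$a_i(u+\eta k)-a_i(u)=\eta e^{\psi_i}(e_i\cdot k+O(\varepsilon))\quad(|k|_\infty\le2),\qquad\sum_i\psi_i=O(\varepsilon).\tag{12}$$
Let $D_j$ denote the undivided forward difference in direction $j$. Lemma 10, and comparison of (12) at adjacent sites, give
$$|D_j\psi_i|+|D_je_i|=O(\varepsilon)\quad\text{at regular sites}.\tag{13}$$
At good sites $\tau_i\le C$, so $\psi_i\le L+C$. By (12) it follows that $|\psi_i|\le CL$. At the other sites we redefine $\psi_i=0$ and choose any frame.

### C.2 Proof of (a)

Fix a small vector $k$. Join a uniformly random site $u$ in the unit ball to $u+k$ by changing one coordinate at a time. By (8) and (10), the sum of the $O(\varepsilon)$ terms along this path has expectation $O(\sqrt{\mathcal E}/\eta)=o(1)$. Hence (12) and (13) give, with probability tending to one,
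$$a_i(u+k)-a_i(u)=e^{\psi_i(u)}(e_i(u)\cdot k+o(1)).$$
If $\nu_i\cdot k>0$, the left side is positive with probability tending to one, by (11). As this holds for every such $k$, we get $e_i\to\nu_i$ in measure. The $\nu_i$ are therefore orthonormal, which contradicts (9). ∎

### C.3 The conservation law

Assume from now on that $\mathcal EL^2=o(\eta)$. At good sites define vectors $r_i$ by $Da_i=\eta e^{\psi_i}(e_i+r_i)$, and put $r_0=\sum_i\psi_i$. Set all of these to zero at the other sites. The list $r$ of these residuals is $O(\varepsilon)$ everywhere.

Call an expression *negligible* if at regular sites it equals
$$\sum_jD_j(F_j\cdot r)+O(\varepsilon^2),$$
where the $F_j$ are bounded Lipschitz functions of the frame and $\psi$. By (13), multiplying by another such function preserves negligibility.

Write $(v\wedge v')_{jl}=v_jv'_l-v_lv'_j$. Expanding $D_jD_la_i=D_lD_ja_i$ and dividing by $\eta e^{\psi_i}$ gives
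$$K_i:=D\psi_i\wedge e_i+D\wedge e_i=-D\wedge r_i+O(\varepsilon^2).\tag{14}$$
Thus $K_i$ is negligible.

Put $\nabla_j=e_j\cdot D$ and $P_i=e_ie_i^\top$. Orthonormality gives $e_i\cdot D_le_j+e_j\cdot D_le_i=O(\varepsilon^2)$. Up to $O(\varepsilon^2)$ we therefore have
$$K_i(e_i,e_j)=e_j\cdot\nabla_ie_i-\nabla_j\psi_i\quad(j\ne i),\qquad D\cdot P_i=\nabla_ie_i-\Big(\sum_{j\ne i}e_i\cdot\nabla_je_j\Big)e_i.$$
Combining these,
$$D\cdot P_i-D\psi_i=\sum_{j\ne i}K_i(e_i,e_j)e_j-\Big(\sum_{j\ne i}K_j(e_j,e_i)+\nabla_ir_0\Big)e_i+O(\varepsilon^2).$$
This expression is negligible. At irregular sites its left side is $O(L)=O(L\varepsilon^2)$.

For a cellwise constant function $v$, the quotient $D_jv/\eta$ is the distributional derivative $\partial_j$ of the average of $v$ over shifts $[0,\eta]$ in direction $j$. That average differs from $v$ by at most $|D_jv|$. On the ball $B$ of radius $4\sqrt m$ about the origin we thus obtain, in distributions,
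$$\nabla\psi_i=\operatorname{div}(P_i+\Xi_i)+n_i,\qquad\|\Xi_i\|_2^2\le C\mathcal EL^2=o(\eta),\qquad\|n_i\|_1\le C\mathcal EL/\eta=o(1/L).\tag{15}$$

Taking the divergence gives $\psi_i=\psi_i^\sharp+\psi_i^\flat+H_i$, where $H_i$ is harmonic in $B$ and
$$\psi_i^\sharp=\mathcal R(P_i\mathbf 1_B),\qquad\psi_i^\flat=\mathcal R(\Xi_i\mathbf 1_B)+\Delta^{-1}\operatorname{div}(n_i\mathbf 1_B).\tag{16}$$
We have $\|\psi_i^\sharp\|_2\le C_m$ and $\psi_i^\flat\to0$ in $L^1(B)$. Test (15) against radial mollifiers and use the mean value property. This bounds $\nabla H_i$ locally in $B$, and eventually by $C_m$ on the ball of half the radius. Put $c_i=H_i(0)$.

**Lemma 11 (Clean lines).** *Let $\mathcal C=[-1,1]^m$, and let $\langle\cdot\rangle$ denote cell averages. In each coordinate direction, all but a vanishing fraction of the lattice lines in $\mathcal C$ are* clean*: at each of their sites, for all $i$, the site is regular, $|r_i|\le1$, and*
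$$|\psi_i-c_i|\le\langle|\psi_i^\sharp|\rangle+C_m.\tag{17}$$

*Proof.* There are of order $\eta^{1-m}$ lines in each direction. By (10), only $O(\mathcal E\eta^{-m})=o(\eta^{1-m})$ sites are irregular or have $|r_i|>1$. By (15) and the $L^2$ boundedness of $\mathcal R$, only $o(\eta^{1-m})$ cells have $|\langle\mathcal R(\Xi_i\mathbf 1_B)\rangle|>1$.

The cell averages of the last term of (16) are bounded along a line $\mathcal L$ by
$$C\int_B\frac{|n_i(u)|\,du}{(\operatorname{dist}(u,\mathcal L)+\eta)^{m-1}}.$$
The average of this bound over parallel lines is $O(\log(1/\eta)\|n_i\|_1)=o(1)$. Since $\psi_i$ is constant on cells, averaging its decomposition over a cell gives (17). ∎

By Lemma 3 and Jensen's inequality, $e^{\psi_i-c_i}$ restricted to the clean lines is bounded in $L^b(\mathcal C)$ by $C_m$, for some $b>1$ depending only on $m$. Evaluating (12) and (17) at a clean site where all $\langle|\psi_i^\sharp|\rangle\le C_m$ also gives
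$$\Big|\sum_ic_i\Big|\le C_m.\tag{18}$$

### C.4 Proof of (b) with a threshold depending on $m$

*Step 1 (a box of small prior mass).* Join two independent uniform sites $u,u'$ of $\mathcal C$ by changing one coordinate at a time. Each leg lies on a uniformly distributed line, so all legs are clean with probability $1-o(1)$. The expectation of $|a_i(u)-a_i(u')|$ on this event is at most $C_me^{c_i}$.

The two sets $\mathcal C\cap\{\pm\nu_i\cdot u\ge1/2\}$ have volume at least $c_m$. By (11) and Markov's inequality, there are sites $u_i^\pm$ with
$$\pm b_i(u_i^\pm)>1/3,\qquad a_i(u_i^+)-a_i(u_i^-)\le C_me^{c_i}.$$
Let $\mathcal I=\prod_i[\mu_i(u_i^-),\mu_i(u_i^+)]$. The definition of $a_i$ and (18) give
$$\hat p(\mathcal I\mid0)\le C_m\rho_0\ell^m.\tag{19}$$

*Step 2 (too many codes in the box).* By (9), the parallelepiped $\mathcal P=\{u:|\nu_i\cdot u|\le1/4\text{ for all }i\}$ has volume $2^{-m}\chi(z_0)$. We take the ball of sites large enough to contain it.

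By (10) and (11), all but a vanishing fraction of the sites of $\mathcal P$ are good and have $|b_i|<1/3$, for every $i$, at all sites within two steps. At such a site, the means at all these neighbors lie in $\mathcal I$. Since $\max_{|k|_\infty\le2}e_i\cdot k\ge2$, Lemma 10(i) shows that
$$\mu(u)+\tau(u)[-1,1]^m\subseteq\mathcal I.$$
By Lemma 10(ii), with $\varepsilon_0$ small, this smaller box contains a set of prior mass at least $\rho_0\sigma^m/2$ on which $|F(w)-f(z(u))|\le(\sqrt m+2)\sigma$.

We have $|f(z(u))-f(z(u'))|=(1+o(1))\ell|u-u'|$. Each $w$ therefore belongs to at most $C_m$ of these sets. Summing over sites,
$$\hat p(\mathcal I\mid0)\ge c_m\rho_0\sigma^m\eta^{-m}\chi(z_0)=c_m\rho_0\ell^m\chi(z_0).$$
Together with (19), this bounds $\chi(z_0)$ by a constant depending only on $m$. Taking $\kappa_m$ to be that constant contradicts the choice of $\mathcal U$. ∎

### C.5 In the plane the threshold is one

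Let $m=2$. Write $\psi=\psi_1-c_1$ and $e=e_1=(\cos\theta,\sin\theta)$, so that $e_2=\pm e^\perp$. Identify wedge products with scalars. By (14) and $\psi_1+\psi_2=r_0$, the expressions
$$R_1=D\psi\wedge e+D\theta\wedge e^\perp,\qquad R_2=D\psi\wedge e^\perp+D\theta\wedge e$$
are negligible.

*Step 1 (entropies).* Let $V=\alpha e+\beta e^\perp$, where $\alpha(\theta,\psi)$ and $\beta(\theta,\psi)$ are bounded with bounded derivatives of all orders and satisfy
$$\alpha_\psi=\beta_\theta+\alpha,\qquad\beta_\psi=\alpha_\theta-\beta.$$
Taylor expansion gives $D\wedge V=\alpha_\psi R_1+\beta_\psi R_2+O(\varepsilon^2)$, which is negligible. As in (15), $\operatorname{curl}V$ is then the sum of a term tending to zero in $H^{-1}$ and a term tending to zero in $L^1$.

We use two classical results (see Evans, 1990).

- *Murat's lemma.* A sequence bounded in $W^{-1,\infty}$ that is the sum of an $H^{-1}$-precompact sequence and an $L^1$-bounded sequence is precompact in $H^{-1}_{\rm loc}$.
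- *The div–curl lemma.* If two uniformly bounded sequences of planar fields converge weakly and have curls precompact in $H^{-1}_{\rm loc}$, their wedge product converges weakly to the wedge product of the limits.

Together they apply to any two fields $V$ of the above form.

*Step 2 (compactness).* Fix a sign. For integers $n\ge2$, put
$$k_n=\pm\sqrt{n^2-1},\qquad\zeta_n=(k_n+\mathrm i)/n,\qquad V_n=e^{\mathrm i(n\theta+k_n\psi)}(e+\zeta_ne^\perp).$$
Direct substitution shows that these fields satisfy the equations of Step 1.

By (16), $\psi$ is bounded in $L^1_{\rm loc}(B)$. A subsequence of $(\theta,\psi)$ therefore generates a Young measure consisting of probability measures. Write $[\cdot]$ for expectation under it at a typical point. The div–curl lemma gives
$$\mathsf M_{nn'}:=\tfrac1{2\mathrm i}[\bar V_n\wedge V_{n'}]=\tfrac1{2\mathrm i}\overline{[V_n]}\wedge[V_{n'}].$$
The Hermitian form $\frac1{2\mathrm i}\bar v\wedge v'$ on $\mathbb C^2$ has negative determinant. Every $2\times2$ principal minor of $\mathsf M$ is therefore at most zero. Since $\mathsf M_{nn}=1/n$, the minor with indices $n,n+1$ yields
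$$\frac4{n(n+1)}\le|\zeta_{n+1}-\bar\zeta_n|^2\,\Big|\big[e^{\mathrm i(\theta+(k_{n+1}-k_n)\psi)}\big]\Big|^2.$$
As $n\to\infty$, we have $n|\zeta_{n+1}-\bar\zeta_n|\to2$ and $k_{n+1}-k_n\to\pm1$. Hence $|[e^{\mathrm i(\theta\pm\psi)}]|=1$, and both functions $e^{\mathrm i(\theta\pm\psi)}$ converge in measure.

Their product $e^{2\mathrm i\theta}$ determines $P_1$, so $P_1$ converges in $L^2(B)$. By (16) and compactness of the harmonic parts, $\psi$ converges in measure. So, in turn, does $e$. The sign in $e_2=\pm e^\perp$ is constant along clean lines. Clean rows meet clean columns, so this sign is constant on their union.

Using (18), we conclude that on $\mathcal C$ the fields $e^{\psi_i-c_i}e_i$ converge in measure to fields $\mathsf a_i$. These limits are nonzero and orthogonal almost everywhere.

*Step 3 (contradiction).* The $L^b$ bound with $b>1$ upgrades this convergence: the fields $e^{\psi_i-c_i}(e_i+r_i)$, restricted to the clean lines of either direction, converge to $\mathsf a_i$ in $L^1$. For fixed small $k$, the increment $e^{-c_i}(a_i(u+k)-a_i(u))$ therefore converges in measure on $[-\frac12,\frac12]^2$. Its limit is the integral of $\mathsf a_i$ along the two-leg path from $u$ to $u+k$.

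By (11), this integral is nonnegative when $\nu_i\cdot k>0$. Replace $k$ by $tk$, divide by $t$ and let $t\downarrow0$. Then $\mathsf a_i\cdot k\ge0$ almost everywhere for each such $k$, so $\mathsf a_i$ is parallel to $\nu_i$. Thus $\nu_1\perp\nu_2$, and (9) gives $\chi(z_0)=1$. This proves (b) with $\kappa_2=1$. ∎

## D PROOFS FOR SECTIONS 4 AND 5

### D.1 Proof of Proposition 4

*Step 1 (decoder).* Partition $\mathbb R^m$ into cubes of side $h$. For a cube with center $z_c$, Gram–Schmidt gives a unit upper triangular matrix $U$ with
$$U^\top G(z_c)U=\operatorname{diag}(d_i^2).$$
The quantities $U^{\pm1}$ and $d_i^{\pm1}$ are uniformly bounded. In coordinates based at a corner of the cube, define $\Psi(w)=Uw\bmod h\mathbb Z^m$. Solving for the coordinates from last to first shows that $\Psi$ is a measure-preserving bijection of the cube. It is affine on boundedly many convex pieces. Take the true prior and $F=f\circ\Psi$.

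Let $\Gamma$ be the union of the boundaries of the images of the pieces. In each cube it lies in boundedly many hyperplanes. Summing Gaussian tails over cubes shows that its $t$-neighborhood has probability $O(t/h)$ under the law of $Z$ or of $\Psi(Z)$. The same holds with any fixed polynomial weight.

*Step 2 (encoder).* Let $K$ be a large constant and $t_0=K\sigma\sqrt L$.

- If $\operatorname{dist}(\hat z,\Gamma)\ge t_0$, put $z^\circ=\hat z$ and $\tau_i=\sigma/d_i$.
- Otherwise choose $z^\circ$ measurably within $C\sigma$ of $\hat z$ and at distance at least $\sigma$ from $\Gamma$. A volume count shows that such a point exists. Put $\tau_i=\sigma/(K\sqrt L\,d_i)$.

In both cases use the $d_i$ of the cube containing $z^\circ$, and set $\mu=\Psi^{-1}(z^\circ)$. For large $K$, the sample $W$ leaves the piece containing $\mu$ with probability at most $\sigma^8$. Also $|\mu-Z|\le C(h+\sigma|N|)$, so $\mathrm{Err}\le Ch^2$.

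*Step 3 (the main event).* Put $y=(x-f(\hat z))/\sigma$, which is normal to the manifold. Put also
$$v=(w-\mu)/\tau,\qquad R=1+|\hat z|+|y|+|v|,\qquad\Lambda=\log(dQ/d\hat P).$$
Let $A$ be the event that $\operatorname{dist}(\hat z,\Gamma)\ge t_0$, that $w$ and $\mu$ lie in the same piece, and that $hR^3\le1$. On $A$,
$$|x-F(w)|^2/\sigma^2=|y|^2+|v|^2+O(hR^3),$$
$$\sum_i\log d_i=\tfrac12\log\det G(\hat z)+O(h),\qquad\log p(w\mid s)=\log p(\hat z\mid s)+O(hR).$$
Lemma 9 now gives $\Lambda=O(hR^3)$ on $A$. Each moment of $R$ under $Q$ is bounded, so
$$\mathbb E_Q[\Lambda;A]=\mathbb E_Q[\Lambda+e^{-\Lambda}-1;A]+Q(A)-\hat P(A)\le Ch^2+\hat P(A^c).$$

Under $\hat P$ we have $X=f(\Psi(W))+\sigma N$ and $|\hat z-\Psi(W)|\le C\sigma|N|$. If $\operatorname{dist}(\Psi(W),\Gamma)>t_0+C\sigma|N|$, then the first two conditions of $A$ hold and $R\le C(1+|W|+|N|)$. Hence $\hat P(A^c)\le C(t_0/h+h^2)$.

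*Step 4 (the complement).* The bi-Lipschitz property gives $p(x\mid s)\le C\sigma^{m-d}$. Consequently, everywhere,
$$\Lambda\le CR^2+C\log L\cdot\mathbf 1\{\operatorname{dist}(\hat z,\Gamma)<t_0\}+C\sigma^{-2}\mathbf 1\{w\text{ leaves its piece}\}.$$
Since $|\hat z-Z|\le C\sigma|N|$ under $Q$, Steps 1 and 2 give
$$\mathbb E_Q[\Lambda;A^c]\le C\big(h^2+(t_0/h)\log L\big)\le C(h^2+\sigma L/h).$$
This proves (a).

For (b), repeat Steps 3 and 4 with $\Psi$ the identity, $\Gamma$ empty, $h=\sigma$ and $v=G(\hat z)^{1/2}(w-\hat z)/\sigma$. ∎

### D.2 Proof of Proposition 5

Put $\varrho^2=\mathrm{Gap}+\sigma^2$. Since the statistics are bounded, we may assume that $\varrho$ is small. We use three standard facts about laws $P,P'$ at Hellinger distance $O(\varrho)$:

- Expectations of bounded functions differ by $O(\varrho)$.
- For bounded $k\ge0$, $\mathbb E_Pk\le2\mathbb E_{P'}k+O(\varrho^2)$.
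- The expected squared Hellinger distance between corresponding conditional laws is $O(\varrho^2)$.

*Step 1 (the encoder nearly ignores $S$).* Choose $\xi_0\in\{\pm2\}^d$ with signs opposite to those of $\Pi^\perp N$. Every $\xi\in\xi_0+\{-2,\dots,2\}^d$ then has $\xi\cdot\Pi^\perp N\le0$. By Lemma 9, outside an event of probability $O(\sigma^2)$,
$$p(X+\sigma\xi\mid s)\ge c\,p(X\mid s)\quad\text{for all such }\xi\text{ and all }s.$$
The densities $p(\cdot\mid s)$ are mutually comparable. For each of the finitely many possible $\xi$, (4) therefore bounds the expectation of $\delta_s(X+\sigma\xi)^2$, on the event that this inequality holds, by $C\,\mathrm{Gap}$.

Apply Lemma 10(iii) with center $X+\sigma\xi_0$ and displacement $-\xi_0$. Its parameter $\varepsilon$ can be chosen with $\mathbb E\min(\varepsilon^2,1)=O(\varrho^2)$. Thus replacing $q(\cdot\mid X,S)$ by $q(\cdot\mid X,0)$ changes the joint law of $(Z,S,X,W)$ by $O(\varrho)$ in Hellinger distance. Call the new law $Q_0$.

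*Step 2 (affine relation).* Let $\pi(z)$ and $\hat\pi(w)$ be the conditional laws of $S$ given the true and fitted latents. The law of $S$ given $(X,W)$ is $\mathbb E[\pi(Z)\mid X]$ under $Q_0$, and it is $\hat\pi(W)$ under $\hat P$. Also, $\pi$ is Lipschitz, so
$$\mathbb E|\pi(Z)-\mathbb E[\pi(Z)\mid X]|^2\le\mathbb E|\pi(Z)-\pi(\hat z)|^2\le C\sigma^2.$$
Hence $\hat\pi(W)=\pi(Z)+O(\varrho)$ in $L^2(Q_0)$.

All these probabilities are bounded below. Taking log-odds and using (A3) expresses $T(Z)$ as an affine function of $\hat T(W)$, with bounded coefficients and error $O(\varrho)$. The covariance of $T(Z)$ is nonsingular and $\hat T$ is bounded, so the linear part has a bounded inverse. Therefore
$$\hat T(W)=A\,T(Z)+b+O(\varrho)\quad\text{in }L^2(Q_0),$$
with $A$, $A^{-1}$ and $b$ bounded.

*Step 3 (signed permutation).* Condition on $S=0$. The coordinates of $\hat T(W)$ are independent under $\hat P$, so every mixed cumulant of $AT(Z)$ of fixed order is $O(\varrho)$. Any limit of such matrices $A$ as $\varrho\to0$ therefore makes the coordinates of $AT(Z)$ independent.

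The Darmois–Skitovich theorem says that a source entering two independent linear forms of independent sources is Gaussian. The $T_i(Z_i)$ are bounded and nonconstant, so each limit is monomial. After permuting rows, $A$ is thus a diagonal matrix times $I+E$, where $E$ is small and has zero diagonal.

Each $T_i(Z_i)$ has a nonzero cumulant $\mathsf k_i$ of some order $n_i\ge3$. For $j\ne i$, consider the joint cumulant of $n_i-1$ copies of coordinate $i$ of $(I+E)T(Z)$ and one copy of coordinate $j$. It equals $\mathsf k_iE_{ji}+O(|E|^2)$. Hence $E=O(\varrho)$.

The normalizations of $T$ and $\hat T$ now give $b=O(\varrho)$ and place $A$ within $O(\varrho)$ of $B_m$. So $\mathbb E|g\hat T(W)-T(Z)|^2\le C\varrho^2$ for some $g\in B_m$, first under $Q_0$ and then under $Q$.

Finally, $\mu_i$ is a conditional median of $W_i$ and $\hat T_i$ is monotone. Replacing $W$ by $\mu$ therefore at most doubles this error. ∎

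### D.3 Proofs of Corollary 7 and Proposition 8

*Proof of Corollary 7.* By Theorem 2(a), fits with $\mathrm{Err}\le K\sigma^2$ have $\mathrm{Gap}\ge c/(2K)$ for small $\sigma$. Fix $h$ so small that the fit of Proposition 4(a) eventually has a smaller gap.

For this fit, $\mu\to\Psi^{-1}(Z)$ in probability as $\sigma\to0$. Its error therefore tends to
$$\min_{g\in B_m}\mathbb E|gT(\Psi^{-1}(Z))-T(Z)|^2.$$
For small $h$, the terms with $g$ different from the identity are positive, because $\Psi$ moves points by $O(h)$. The remaining term is positive because $T$ is injective and, for small $h$, some cube has $U\ne I$. ∎

*Proof of Proposition 8.* Proposition 4(b) gives $\mathrm{Gap}^*=O(\sigma^2)$. The encoder does not read $S$, so $Q_0=Q$ in Appendix D.2. Steps 2 and 3 there do not use diagonal covariance, and they give $\mathrm{Err}\le C\sigma^2$ for maximizers. The matching lower bound is (1). ∎
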